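# A TREE CRITERION AND A SPARSITY THRESHOLD FOR VISCOSITY APPROXIMATION METHODS UNDER UNIFORMLY GÂTEAUX DIFFERENTIABLE NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic viscosity scheme for finitely many nonexpansive mappings in Banach spaces with a uniformly Gâteaux differentiable norm, assuming that its implicit paths converge to one common fixed point. The viscosity parameters $\alpha_n$ tend to zero, have divergent sum, and are otherwise arbitrary. The Mann parameters $\beta_n$ tend to zero and have bounded sums over intervals of $\alpha$-mass at most one. For systems whose limit is interior to the domain, we characterize the parameters that always give strong convergence, and show that linear mappings suffice as tests. A variant of the criterion is sufficient on all closed convex domains. On such domains, with $\beta_n=O(1/n)$, we obtain two further results. Independent viscosity steps of size $1/(n\rho_n)$, taken with probability $\rho_n$ (where $\rho_n$ is nonincreasing and $n\rho_n\uparrow\infty$), almost surely work for all systems at once if and only if $\rho_n=n^{-o(1)}$. Yet for every $\gamma<1$ there is a deterministic schedule with gaps at least $n^\gamma$ that works for all systems.

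## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\kappa$-Lipschitz with $\kappa<1$. For nonexpansive $T$ and $u\in C$, Halpern [4] introduced the scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$
and observed that convergence to a fixed point for all $T$ requires

**(C1)** $\ \alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Reich [13] asked which sequences suffice; see also Suzuki [17]. Wittmann [18] proved convergence in Hilbert space when, in addition, $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Shioji and Takahashi [14] extended this to uniformly Gâteaux differentiable norms, provided that the implicit path converges. Suzuki [16] showed in that setting that (C1) is enough for averaged mappings.

Building on Bauschke [1], Moudafi [8], and Kim and Xu [6], Jung [5] considered nonexpansive $T_1,\dots,T_N$, extended periodically in the index, a contraction $f$, and the scheme
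$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nx_n+(1-\beta_n)T_{n+1}x_n\bigr),\qquad x_0\in C.\tag{IS}$$
We allow $N\ge1$ and $\alpha_n,\beta_n\in[0,1)$. The associated implicit paths are
$$z_t^n=tf(z_t^n)+(1-t)T_{n+N}\cdots T_{n+1}z_t^n,\qquad 0<t<1.\tag{A}$$
Jung's convergence theorem assumes that $\{x_n\}$ is asymptotically regular. To verify this he uses, among other conditions,

**(C3)** $\ |\alpha_{n+N}-\alpha_n|\le o(\alpha_{n+N})+\sigma_n$, where $\sum\sigma_n<\infty$.

Such conditions make $\{\alpha_n\}$ almost invariant under a shift. They say nothing when, for example, the contraction is applied only at widely separated times.

In this paper we impose no regularity or density assumption on $\{\alpha_n\}$. We work with uniformly Gâteaux differentiable norms and assume that the paths (A) converge to one common fixed point.

1. Under (C1) and the size condition (B) on $\{\beta_n\}$ below, Theorem 3.1 gives a necessary and sufficient condition (T) for convergence in all systems whose limit is interior to $C$, for instance when $C=E$. It also shows that linear mappings decide the question. A variant $(\mathrm T^0)$ is sufficient for arbitrary $C$.
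2. For arbitrary $C$ and $\beta_n=O(1/n)$, Theorem 3.2 gives the sharp sparsity threshold for the random schedules described in the abstract. Beyond it, convergence fails even for a linear mapping on a reflexive space.
3. In the same setting, Theorem 3.3 uses matrices of low rank to construct successful schedules that are far sparser than this threshold.

The main tool is Proposition 3.1. It says that, tested against a fixed direction, the duality mapping along nonlinear trajectories cannot follow random signs.

## 2. Preliminaries and Lemmas

Let $J$ be the normalized duality mapping. The following facts are standard; see [3, 5].

**Lemma 2.1.** *Let $E$ have a uniformly Gâteaux differentiable norm. Fix $u\in E$ and put $\varphi(x)=\langle u,Jx\rangle$ and, for $x\ne0$, $\psi(x)=\varphi(x)/\|x\|$.*

(i) *$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$.*

(ii) *$2\varphi$ and $\psi$ are the derivatives of $\|\cdot\|^2$ and $\|\cdot\|$ in the direction $u$. The function $\varphi$ is uniformly continuous on bounded sets, and $\psi(x')-\psi(x)\to0$ uniformly as $\|x'-x\|/\|x\|\to0$.*

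(iii) (Šmulyan) *If $\|x^*\|\le1$ and $\langle x,x^*\rangle\ge(1-\eta)\|x\|>0$, then $\langle u,x^*\rangle-\psi(x)\to0$ uniformly as $\eta\to0$.*

We call $(E,C,T_1,\dots,T_N,f)$ an *admissible system* if the norm is uniformly Gâteaux differentiable and all the paths (A) converge strongly, as $t\to0$, to the same point $Q(f)\in F:=\bigcap_i\operatorname{Fix}(T_i)$. By [5, Theorem J], the paths do so for such a norm whenever $E$ is reflexive, its weakly compact convex sets have the fixed point property, and $F\neq\emptyset$ is the fixed point set of each cyclic product.

Write $\alpha(I)=\sum_{k\in I}\alpha_k$, and similarly $\beta(I)$. A *window* is a finite interval $I$ of nonnegative integers with $\alpha(I)\le1$. Our condition on the Mann parameters is

**(B)** $\ \beta_n\to0$ and $\sup\{\beta(I):I\text{ a window}\}<\infty$.

For a window $I$, put
$$\Delta_I=\sum_{k\in I}\alpha_k(\delta_k-\delta_{k+N})\in\ell^1(\mathbb Z).$$

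Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. A *tree of depth $d$* consists of integers $t_1\le\dots\le t_d$, where $t_k$ is a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$. It is *flat* if all the $t_k$ are constant. Let $\mathcal T_d\subset\ell^1(\mathbb Z)$ be the convex hull of the elements
$$\mathbb E\Bigl[\frac1d\sum_{k=1}^d\varepsilon_k\,\delta_{t_k+m}\Bigr],$$
where $(t_k)$ is a tree and the integer $m$ may depend on all $d$ signs. Taking $m=0$ shows that $0\in\mathcal T_d$. Our criterion is the following.

**(T)** For every sequence $d_1<d_2<\cdots$ of positive integers, the $\ell^1$-distance from $\Delta_I$ to $\bigcup_j(\mathcal T_{d_1}+\dots+\mathcal T_{d_j})$ tends to $0$ as $\min I\to\infty$ through windows.

Condition $(\mathrm T^0)$ is the same statement with flat trees only.

For a uniformly bounded set $\mathcal G$ of functions on $\mathbb Z$, put
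$$R_d(\mathcal G)=\sup_{\text{trees}}\ \mathbb E\sup_{g\in\mathcal G}\Bigl|\frac1d\sum_{k=1}^d\varepsilon_kg(t_k)\Bigr|.$$
Define $R_d^0$ in the same way with flat trees, for which the order of the $t_k$ is immaterial. Apart from the monotonicity of the $t_k$, $R_d$ is the sequential Rademacher average of [12]. For one function $g$, the symbols $R_d(g)$ and $R^0_d(g)$ refer to the set of all its translates. Cutting a tree into blocks gives, for functions bounded by $1$,
$$R_d\le R_b+b/d,\qquad R_d^0\le R_b^0+b/d.\tag{2.1}$$

**Lemma 2.2.** *Condition (T) fails if and only if there are windows $I_i$ and functions $g_i:\mathbb Z\to[-1,1]$ such that*
$$\min I_i\to\infty,\qquad\inf_i\langle\Delta_{I_i},g_i\rangle>0,\qquad\lim_{d\to\infty}\sup_iR_d(g_i)=0.\tag{2.2}$$
*The same holds for $(\mathrm T^0)$ and $R_d^0$.*

*Proof.* Given (2.2), choose $d_j$ so that $\sum_j\sup_iR_{d_j}(g_i)$ is smaller than the infimum. Pairing with $g_i$ shows that (T) fails.

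Conversely, suppose that the distances in (T) exceed $c>0$ along $I_i$. Let $\sigma_d\ge0$ be the support function of $\mathcal T_d$. The Hahn–Banach theorem gives $|g_i|\le1$ with
$$2\ge\langle\Delta_{I_i},g_i\rangle\ge c+\sum_j\sigma_{d_j}(g_i).$$
For $X_m=d^{-1}\sum_k\varepsilon_kg_i(t_k+m)$ we have $\sup|X_m|\le\sup X_m+\sup(-X_m)+|X_0|$. Reversing all signs turns a tree into a tree, so $R_d(g_i)\le2\sigma_d(g_i)+d^{-1/2}$. For each $L$, some $j\in(L,2L]$ has $\sigma_{d_j}(g_i)\le2/L$. By (2.1),
$$R_d(g_i)\le4/L+L^{-1/2}+d_{2L}/d,$$
which gives (2.2). The flat case is identical. ∎

**Lemma 2.3.** *Let $|g_i|\le1$ and $R_d(g_i)\le\eta_d\to0$, and let $I_i'$ be finite intervals. After passing to a subsequence, the set $\mathcal G$ of all translates of all the functions $g_i1_{I_i'}$ satisfies $R_d(\mathcal G)\to0$.*

*Proof.* Let $\mathcal K_i$ be the closure of the translates of $g_i$ in the compact metrizable space $[-1,1]^{\mathbb Z}$. We may assume that $\mathcal K_i\to\mathcal K$ in the Hausdorff metric. Then $\mathcal K$ is translation invariant. Also $R_d(\mathcal K)\le\eta_d$, since a tree involves finitely many integers.

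Pass to a further subsequence and choose $0=L_0<L_1<\cdots$ with $L_i\ge|I_i'|$ so that the following holds: on any given interval of diameter $L_{i-1}$, each member of $\mathcal K_i$ is within $1/i$ of some member of $\mathcal K$.

Cut a tree of depth $qb$ into $q$ consecutive blocks $B$ of $b$ indices. Put
$$X_B(\mathcal H)=\sup_{h\in\mathcal H}\Bigl|\sum_{k\in B}\varepsilon_kh(t_k)\Bigr|.$$
Let $i(B)$ be the least $i\ge1$ for which $\{t_k:k\in B\}$ has diameter at most $L_i$.

Fix the signs, an integer $K$, and a translate of $g_i1_{I_i'}$. As the $t_k$ are monotone, all blocks but two lie wholly inside or wholly outside the translated interval. Outside blocks contribute $0$. Call an inside block *long* if its diameter exceeds $L_{i-1}$; then $i(B)=i$. At most $q/K+1$ long blocks have no long block among their $K$ predecessors. Every other inside block contributes at most
$$\frac bK+X_B(\mathcal K)+\sum_{j\le K}X_B(\mathcal K_j)+\sum_{B'}X_B(\mathcal K_{i(B')}),$$
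where $B'$ runs through the at most $K$ blocks just before $B$. Each $i(B')$ is determined by the signs preceding $B$. Hence each term $X_B$ has expectation at most $b\eta_b$, and
$$R_{qb}(\mathcal G)\le(2K+1)\eta_b+2/K+3/q.$$
Now use (2.1). ∎

The next construction adapts the renorming methods of Pisier [10], Lancien [7] and Raja [11] so that a shift remains nonexpansive.

**Lemma 2.4.** *Let $\mathcal G\subset[-1,1]^{\mathbb Z}$ be nonempty and translation invariant, with $R_d(\mathcal G)\to0$. There are a Banach space $X$ with a uniformly Gâteaux differentiable norm, a linear operator $T$ with $\|T\|\le1$, and $e\in X$ such that*
$$\Bigl\|\sum_{j\ge0}a_jT^je\Bigr\|\ge\frac12\sup_{g\in\mathcal G}\Bigl|\sum_{j\ge0}a_jg(-j)\Bigr|\qquad(a\in c_{00}).$$
*If $\mathcal G$ is relatively weakly compact in $c_0(\mathbb Z)$, then $X$ can be taken reflexive.*

*Proof.* Let $W$ be the pointwise closed absolutely convex hull of the sequences $(g(-j))_{j\ge0}$, $g\in\mathcal G$. Let $V$ be the left shift, $T$ the right shift on $c_{00}$, and $e_j$ the unit vectors. Then $VW\subset W$, and the support function $s$ of $W$ satisfies
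$$\sup_{\text{trees}}\mathbb E\,s\Bigl(\sum_{k\le d}\varepsilon_ke_{t_d-t_k}\Bigr)=o(d).\tag{2.3}$$

In the weakly compact case, $W$ is weakly compact in $c_0$ by Krein's theorem. We then replace $W$ by $\{b:\sum_{n\ge1}\|b\|_n^2\le1\}$, where $\|\cdot\|_n$ is the gauge of $2^nW+2^{-n}B_{c_0}$. By [2], this set contains $W$ and is the unit ball of a reflexive space. It is pointwise compact and $V$-invariant. It lies in every $2^nW+2^{-n}B_{c_0}$, so (2.3) persists.

Fix $\delta>0$ and put $W_0=W$. Let $W_{l+1}$ be the pointwise closed convex hull of
$$\{V^j(b+b')/2:\ j\ge0,\ b,b'\in W_l,\ b_0-b_0'\ge\delta\}.$$
These sets are symmetric, compact and $V$-invariant. Their support functions satisfy
$$s_{l+1}(a)\le\sup_{j\ge0}\tfrac12\bigl(s_l(T^ja+e_0)+s_l(T^ja-e_0)\bigr)-\delta/2.$$
If $W_d\ne\emptyset$, iterating from $s_d(0)=0$ shows that the left side of (2.3) is at least $d\delta/2$. So $W_d=\emptyset$ for some $d$. Define
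$$\Phi_\delta(b)=\sum_{l:\,W_l\ne\emptyset}\operatorname{dist}_\infty(b,W_l).$$
This function is convex, even and Lipschitz. It vanishes at $0$ and satisfies $\Phi_\delta(Vb)\le\Phi_\delta(b)$.

Suppose that $b,b'\in W$ and $b_0-b_0'\ge3\delta$. Let $r_l$ be the mean of their distances to $W_l$. Take the largest $l$ with $W_l\ne\emptyset$ and $r_l\le2^{l-d}\delta$. The midpoint of their nearest points in $W_l$ belongs to $W_{l+1}$. Thus $(b+b')/2$ is within $r_l$ of $W_{l+1}$, whereas $r_{l+1}>2^{l+1-d}\delta$. Therefore
$$\Phi_\delta\Bigl(\frac{b+b'}2\Bigr)\le\frac{\Phi_\delta(b)+\Phi_\delta(b')}2-2^{-d}\delta.\tag{2.4}$$

On the span of $W$, with gauge $\|\cdot\|_W$, put
$$\Phi(b)=\|b\|_W+\sum_{m\ge1,\ j\ge0}c_m2^{-j}\Phi_{1/m}(V^jb).$$
Here $c_m>0$ are so small that the sum is $1$-Lipschitz for $\|\cdot\|_W$. The set $U=\{\Phi\le1\}$ satisfies $W/2\subset U\subset W$ and $VU\subset U$. Let $X$ be the separated completion of $c_{00}$ for $\|a\|=\sup_{b\in U}\langle a,b\rangle$, and let $e=e_0$. Then $\|T\|\le1$ and the required lower bound holds. Moreover $X^*$ is isomorphic to the span of $W$, which gives reflexivity in the weakly compact case.

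Fix $j$ and $m$. By (2.4) there is $\theta>0$ such that $b,b'\in U$ and $b_j-b_j'\ge3/m$ imply $(1+\theta)(b+b')/2\in U$. Let $\|a\|=1$, and let $b,b'\in U$ nearly norm $a+te_j$ and $a-te_j$. Then $\langle a,(b+b')/2\rangle\ge1-O(t)$. For small $t>0$, independently of $a$, this forces $b_j-b_j'<3/m$. Hence
$$\|a+te_j\|+\|a-te_j\|-2\le3t/m.$$
The directions of uniform differentiability form a closed subspace containing every $e_j$, so they fill $X$. ∎

## 3. Main Results

We begin with the estimate for nonlinear mappings.

**Proposition 3.1.** *Let $E$ have a uniformly Gâteaux differentiable norm, let $0,u\in C$, and let $T_k:C\to C$ $(k\in\mathbb Z)$ be nonexpansive with $T_k0=0$. For $D\ge1$, let $\mathcal G_D$ consist of the functions $k\mapsto\langle u,Jy_k\rangle$, where $(y_k)$ is a finitely supported sequence in $C$ whose total defect satisfies*
$$\sum_k\|y_{k+1}-T_{k+1}y_k\|\le D.$$
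*Then $R_d^0(\mathcal G_D)\to0$. If $0$ is interior to $C$, then $R_d(\mathcal G_D)\to0$.*

*Proof.* These sequences satisfy $\|y_k\|\le D$. A *trajectory* is a sequence in $C$, indexed by an interval, with $z_{k+1}=T_{k+1}z_k$. Norms of trajectories, and distances between them, are nonincreasing.

**Step 1.** *The interior case.* Fix $\delta>0$. Choose $\lambda\ge1$ so that $C$ contains the ball of radius $2D/\sqrt\lambda$ about $0$, and so that $|\varphi(y-z)-\varphi(y)|\le\delta$ whenever $\|y\|\le D$ and $\|z\|\le D/\sqrt\lambda$.

Take a tree, and let $y$ be a sequence as above that depends on all the signs. Put
$$v_k(t)=\inf_{z\in C}\Bigl(\mathbb E\bigl[\|y_t-z\|^2\mid\varepsilon_1,\dots,\varepsilon_k\bigr]+\lambda\|z\|^2\Bigr)\in[0,D^2].$$
Only points with $\|z\|\le D/\sqrt\lambda$ matter. Moving $z$ along its trajectory gives, for $k\ge2$,
$$\mathbb Ev_{k-1}(t_k)\le\mathbb Ev_{k-1}(t_{k-1})+4D\,\mathbb E\sum_{t_{k-1}\le t<t_k}\|y_{t+1}-T_{t+1}y_t\|.$$
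Next take a near minimizer $z$ for $v_{k-1}(t_k)$, and test $v_k(t_k)$ with $z+\varepsilon_ksu\in C$. The first-order change of $\lambda\|z\|^2$ has mean zero. For a small $s>0$, independent of the tree and of $y$, Lemma 2.1(ii) gives
$$\mathbb Ev_k(t_k)\le\mathbb Ev_{k-1}(t_k)-2s\,\mathbb E[\varepsilon_k\varphi(y_{t_k})]+4s\delta.$$
Summing, we obtain $2s\,\mathbb E\sum_k\varepsilon_k\varphi(y_{t_k})\le5D^2+4s\delta d$. Since $0\in\mathcal G_D$ and the signs can be reversed,
$$R_d(\mathcal G_D)\le4\delta+5D^2/(sd).$$

In the remaining steps $C$ is arbitrary, and a move in the direction $-u$ may leave $C$.

**Step 2.** *Given $K$ and $\eta\in(0,1)$, there are $\tau\in(0,\eta)$ and $M_1$ with the following property. If $y^1,\dots,y^K$ are trajectories of norm at most $D$ on a finite interval, that interval splits into at most $M_1$ pieces $[a,b]$. On each piece there are $r_m\in[0,D]$ and trajectories $z,z^1,\dots,z^K$ of norm at most $\eta$ such that $|\|y_t^m\|-r_m|\le\eta$ and*
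$$\|z_a-z_a^m\|\le\tau(r_m+\eta),\qquad\|y_b^m-z_b^m\|\ge\|y_a^m-z_a\|+\tau(r_m-\eta).\tag{3.1}$$
Thus $z$ lies almost between $z^m$ and $y^m$, for all $m$ simultaneously.

Put $\theta=\eta/(6K)$. Choose positive integers $L_K,\dots,L_1$, in this order, with $4D\sum_{j>m}L_j\le\theta L_m$. Then choose $\tau>0$ with $\tau D\sum_mL_m\le\theta$. Each cut below controls the oscillation of a bounded number of nonincreasing functions with values in $[0,2D]$. The number of pieces is therefore bounded in terms of $K,D,\eta$.

First cut so that $|\|y^m_t\|-r_m|\le\theta$. Starting from $z(\emptyset)=0$, define trajectories $z(l_1,\dots,l_m)$, $0\le l_j\le L_j$, by induction on $m$. Given all $z(l')$ with $l'=(l_1,\dots,l_{m-1})$, cut further so that each $\|y^m-z(l')\|$ oscillates by at most $\tau\theta$. Start the trajectory $z(l',l_m)$ at the first point of each piece from
$$(1-\tau l_m)z(l')+\tau l_my^m.$$
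After stage $K$, cut once more so that every $\|y^m-z(l)\|$ oscillates by at most $\tau\theta$.

All the trajectories constructed have norm at most $\theta$. At stage $m$ we have, at all times,
$$\|z(l',l_m)-z(l',l_m-1)\|\le\tau(r_m+2\theta),$$
$$\|y^m-z(l',0)\|-\|y^m-z(l',L_m)\|\ge\tau L_m(r_m-2\theta)-\tau\theta.$$
For fixed later indices, the later stages apply the same nonexpansive maps to both trajectories, so they preserve the first inequality. They move each trajectory by at most $2D\tau\sum_{j>m}L_j\le\tau\theta L_m/2$.

Let $l-1_m$ be $l$ with its $m$th entry lowered by one. At the first point of a final piece, put
$$w_m(l)=\|y^m-z(l-1_m)\|-\|y^m-z(l)\|.$$
Then $w_m(l)\le\tau(r_m+2\theta)$. By telescoping, its average over $1\le l_m\le L_m$ is at least $\tau(r_m-4\theta)$. Hence some $l$ with positive entries satisfies
$$\sum_m\bigl(\tau(r_m+2\theta)-w_m(l)\bigr)\le6K\theta\tau=\eta\tau.$$
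All the summands are nonnegative, so $z=z(l)$ and $z^m=z(l-1_m)$ satisfy (3.1).

**Step 3.** *For constants $t_1\le\dots\le t_n$ in one such piece,*
$$\mathbb E\max_{m\le K}\Bigl|\frac1n\sum_{k\le n}\varepsilon_k\varphi(y^m_{t_k})\Bigr|\le2D\sqrt{\omega_n}+o(1).\tag{3.2}$$
Here $o(1)$ refers to $\eta\to0$ with $n$ fixed, uniformly in the trajectories and the times, and
$$\omega_n=n\sup_{\|x\|\le\|u\|+1}\Bigl(\tfrac12\|x+u/n\|^2+\tfrac12\|x-u/n\|^2-\|x\|^2\Bigr).$$
By Lemma 2.1(ii), $\omega_n\to0$.

Put $s=\tau\sqrt\eta$. Let $Z^+$ and $Z^-$ start at $z_a$ and follow the mappings $T_k$, with one modification: at time $t_k$, replace $Z^{\varepsilon_k}$ by $(1-s)Z^{\varepsilon_k}+su$. Both points stay within $O(ns)$ of $z$, and each replacement adds $su+o(s)$.

Put $H=(Z^+-Z^-)/(ns)$. The $k$th replacement adds $\varepsilon_ku/n+o(1)$ to $H$, and the mappings do not increase $\|H\|$. Just before that replacement, $H$ is independent of $\varepsilon_k$. Thus its final value $H_b$ satisfies $\mathbb E\|H_b\|^2\le\omega_n+o(1)$.

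Fix $m$ with $r_m\ge\eta^{1/4}$ and write $y=y^m$. Let $x^*$ be the norming functional of $y_t-z_t^m$, where $t\in[a,b]$. By (3.1),
$$\tau(r_m+\eta)\ge\|z_t-z_t^m\|\ge\langle z_t-z_t^m,x^*\rangle\ge\|y_t-z_t^m\|-\|y_t-z_t\|\ge\tau(r_m-\eta).$$
Lemma 2.1(iii) and (ii) now give
$$\psi(z_t-z_t^m)=\psi(y_t-z_t^m)+o(1)=\psi(y_t)+o(1).$$
We also have $ns=o(\tau r_m)$ and $\|Z^+\|=o(r_m)$. Consequently:

- a replacement of $Z^+$ at time $t$ changes $\|y-Z^+\|$ by $-s\psi(y_t)+o(s)$;
- a replacement of $Z^-$ at time $t$ changes $\|Z^--z^m\|$ by $s\psi(y_t)+o(s)$.

The triangle inequality through $Z^+$ and $Z^-$ at time $b$ yields
$$\|y_b-z_b^m\|\le\|y_a-z_a\|+\|z_a-z_a^m\|+ns\|H_b\|-s\sum_k\varepsilon_k\psi(y_{t_k})+o(s).$$
Use (3.1) and $\tau\eta=o(s)$, and multiply by $r_m/(ns)$. This gives
$$\frac1n\sum_k\varepsilon_k\varphi(y_{t_k})\le D\|H_b\|+o(1).$$
The same bound is trivial when $r_m<\eta^{1/4}$. Since $H_b$ does not depend on $m$, reversing the signs proves (3.2).

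**Step 4.** *Conclusion.* Cut a flat tree of depth $qn$ into $q$ blocks of length $n$. For each sign vector choose a member of $\pm\mathcal G_D$ that nearly attains the supremum defining $R^0_{qn}$. Draw $K$ independent sign vectors $\varepsilon^1,\dots,\varepsilon^K$, and let $g^1,\dots,g^K$ be the chosen functions. We must bound the expectation of
$$\frac1K\sum_{m\le K}\frac1{qn}\sum_{k\le qn}\varepsilon_k^mg^m(t_k).$$

Cut $[t_1,t_{qn}]$ into at most $KD/\eta+1$ intervals, in each of which the $K$ underlying sequences have total defect at most $\eta$. There they are within $\eta$ of trajectories, and Step 2 applies. So all but $M_2=M_1(KD/\eta+1)$ blocks $B$ lie in a single piece. For such a block, the function
$$\Psi_B(\sigma)=\max_m\Bigl|\frac1n\sum_{k\in B}\sigma_kg^m(t_k)\Bigr|,\qquad\sigma\in\{\pm1\}^B,$$
is bounded by $D\|u\|$ and has uniform mean at most $2D\sqrt{\omega_n}+o(1)$.

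The empirical distribution of $\varepsilon^1|_B,\dots,\varepsilon^K|_B$ has expected $\ell^1$-distance at most $\sqrt{2^n/K}$ from the uniform distribution. Therefore
$$R^0_{qn}(\mathcal G_D)\le2D\sqrt{\omega_n}+o(1)+D\|u\|\bigl(\sqrt{2^n/K}+M_2/q\bigr).$$
Let $q\to\infty$, $\eta\to0$, $K\to\infty$ and $n\to\infty$, in this order, and use (2.1). ∎

In the opposite direction, (2.2) produces a linear counterexample.

**Proposition 3.2.** *Suppose that $\alpha_n,\beta_n\to0$, that (2.2) holds, and that $\sup_i\beta(I_i)<\infty$. Then there is an admissible system for which (IS) does not converge strongly for any $x_0$. In it, $C=E$, $f$ is constant, and $T_1=\dots=T_N=T$ is linear with $\operatorname{Fix}(T^N)=\{0\}$. If each $g_i$ is the indicator of a finite set whose points are more than $i$ apart, then $E$ can be taken reflexive.*

*Proof.* Write $I_i=[a_i,b_i]$. Apply Lemma 2.3 with $I_i'=[a_i,b_i+N]$, and then Lemma 2.4. Under the additional hypothesis, every pointwise limit of members of $\mathcal G$ is finitely supported. Hence $\mathcal G$ is relatively weakly compact in $c_0(\mathbb Z)$, and $X$ can be taken reflexive.

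Put $u=e-T^Ne$, let $E$ be the closed span of $\{T^ju:j\ge0\}$, and let $f\equiv u$. The Cesàro means of $T^N$ tend strongly to $0$ on $E$, so $\operatorname{Fix}(T^N)=\{0\}$ there. The paths (A) equal $t\sum_j(1-t)^jT^{jN}u$ and have norm at most $2t\|e\|$. Thus the system is admissible.

Suppose that $\{x_n\}$ converges. Its limit is fixed by $T$, so it is $0$. Since
$$\|x_{k+1}-Tx_k-\alpha_ku\|\le2(\alpha_k+\beta_k)\|x_k\|,$$
we get $\sum_{k\in I_i}\alpha_kT^{b_i-k}u\to0$. But Lemma 2.4, tested with $(g_i1_{I_i'})(\cdot+b_i+N)$, shows that these vectors have norm at least $\frac12\langle\Delta_{I_i},g_i\rangle$. This contradicts (2.2). ∎

**Theorem 3.1.** *Fix $N\ge1$ and sequences $\{\alpha_n\}$, $\{\beta_n\}$ satisfying (C1) and (B). The following are equivalent.*

(a) *For every admissible system with $Q(f)$ interior to $C$, and every $x_0\in C$, (IS) converges strongly to $Q(f)$.*

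(b) *(IS) converges strongly for every admissible system with $C=E$, $f$ constant, and $T_1=\dots=T_N$ linear.*

(c) *Condition (T) holds.*

*If $(\mathrm T^0)$ holds, then (IS) converges strongly to $Q(f)$ for every admissible system and every $x_0\in C$, with no interior assumption.*

*Proof.* Clearly (a) implies (b). By Lemma 2.2 and Proposition 3.2, (b) implies (c). We prove that (c) implies (a), and the last assertion, together. Translate so that $Q(f)=0$. Put $u=f(0)$ and $g(n)=\langle u,Jx_{n+1}\rangle$.

**Step 1.** *Basic estimates.* We have $\|x_{n+1}-\alpha_nu\|\le(1-(1-\kappa)\alpha_n)\|x_n\|$. Hence $\|x_n\|\le\max\{\|x_0\|,\|u\|/(1-\kappa)\}$, and Lemma 2.1(i) gives
$$\|x_{n+1}\|^2\le(1-(1-\kappa)\alpha_n)\|x_n\|^2+2\alpha_ng(n).\tag{3.3}$$
Also $\|x_{n+1}-T_{n+1}x_n\|=O(\alpha_n+\beta_n)$. In particular, $x_{n+N}-T_{n+N}\cdots T_{n+1}x_n\to0$.

**Step 2.** *We show that*
$$\limsup_{L\to\infty}\ \limsup_{n\to\infty}\frac1L\sum_{j=0}^{L-1}g(n+jN)\le0.\tag{3.4}$$
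This is the argument of [14], applied to each residue class modulo $N$. Fix the class and $t$. Put $z=z_t^n$ and $A_n=\|x_n-z\|^2$. By (A), Step 1 and Lemma 2.1(i),
$$2t\langle f(z)-z,J(x_{n+N}-z)\rangle\le(1-2t)(A_n-A_{n+N})+t^2A_n+o(1).$$
So averages of $L$ consecutive pairings in this class have upper limit at most $O(t+1/(tL))$. Let $L\to\infty$ and then $t\to0$. Since $z\to0$, Lemma 2.1(ii) gives (3.4).

**Step 3.** *We show that, along windows,*
$$\limsup_{\min I\to\infty}\sum_{k\in I}\alpha_kg(k)\le0.\tag{3.5}$$
Fix $L$. For a window $I=[a,b]$, let $y_k=x_k$ for $a<k\le b+1+LN$, and let $y_k=0$ otherwise. By Step 1 and (B), its total defect is at most a constant $D$ independent of $I$.

Put $g_I(k)=\langle u,Jy_{k+1}\rangle$. As the $T_k$ are periodic, all translates of $g_I$ lie in the union of $N$ translates of $\mathcal G_D$. Proposition 3.1 gives $\sup_IR_d^0(g_I)\to0$, and $\sup_IR_d(g_I)\to0$ in the interior case. Apply Lemma 2.2 to fixed multiples of $\pm g_I(\cdot+jN)$. We obtain
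$$\sum_{k\in I}\alpha_k\bigl(g(k+jN)-g(k+(j+1)N)\bigr)\to0\qquad(0\le j<L).$$
We may therefore replace $g(k)$ in (3.5) by $L^{-1}\sum_{j<L}g(k+jN)$. Now (3.4) proves (3.5).

**Step 4.** *We show that $x_n\to0$.* For large $b$, choose a window $[a,b]$ of $\alpha$-mass at least $1/2$. Then $a\to\infty$ as $b\to\infty$. Iterating (3.3) gives
$$\|x_{b+1}\|^2\le e^{-(1-\kappa)/2}\|x_a\|^2+2\sum_{k=a}^b\pi_k\alpha_kg(k),$$
where $\pi_k\in[0,1]$ is nondecreasing in $k$. By Abel summation and (3.5), the last sum has upper limit at most $0$. Hence $\limsup\|x_n\|^2\le e^{-(1-\kappa)/2}\limsup\|x_n\|^2$, and $x_n\to0$. ∎

We now turn to sparse schedules. Put $B_i=[2^i,2^{i+1})\cap\mathbb Z$. A *$q$-piece* of $B_i$ is one of its $2^q$ consecutive subintervals of equal length. We write $\operatorname{Av}$ for an average.

**Lemma 3.1.** *Let $\alpha_n\to0$ and $\nu_n=n\alpha_n$. Suppose that there is $M_0$ such that, for all fixed $d$ and $q$,*
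$$\bigl|\operatorname{Av}_{n\in I}(\nu_n-1)g(n)\bigr|\le M_0R_d^0(g)+o(1)\qquad(i\to\infty),\tag{3.6}$$
*uniformly over the $q$-pieces $I$ of $B_i$ and all $g:\mathbb Z\to[-1,1]$. If $\beta_n=O(1/n)$, then (C1), (B) and $(\mathrm T^0)$ hold for every $N$.*

*Proof.* Since $R_d^0(1)\le d^{-1/2}$, the averages of $\nu$ on $q$-pieces tend to $1$. Thus $\sum\alpha_n=\infty$, and every sufficiently late window meets at most four of the $B_i$. This gives (B).

Let $I_i$ be windows with $\min I_i\to\infty$, and let $|g_i|\le1$ satisfy $\sup_iR_d^0(g_i)\to0$. A late $q$-piece has $\alpha$-mass $O(2^{-q})$, and $1/n$ varies on it by a factor $1+O(2^{-q})$. Applying (3.6) on each piece, and then letting $d,q\to\infty$, gives
$$\sum_{k\in I_i}(\alpha_k-1/k)g_i(k)\to0.$$
The same holds for $g_i(\cdot+N)$. Finally, $\sum_{k\in I_i}(g_i(k)-g_i(k+N))/k\to0$. So $\langle\Delta_{I_i},g_i\rangle\to0$, and Lemma 2.2 applies. ∎

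**Theorem 3.2.** *Let $\rho_n\in(0,1]$ be nonincreasing, with $n\rho_n$ nondecreasing and unbounded. Let $\xi_n\in\{0,1\}$ be independent with $\mathbb P(\xi_n=1)=\rho_n$. Put $\alpha_n=\xi_n/(n\rho_n)$ when $n\rho_n>1$, and $\alpha_n=0$ otherwise. Let $\beta_n=O(1/n)$ and $N\ge1$.*

(i) *If $\log\rho_n/\log n\to0$, then on a single event of probability one, (IS) converges strongly to $Q(f)$ for every admissible system and every $x_0\in C$.*

(ii) *Otherwise, almost surely there is an admissible system for which (IS) does not converge strongly. It can be chosen with $E$ reflexive, $C=E$, $f$ constant, and $T_1=\dots=T_N=T$ linear with $\operatorname{Fix}(T^N)=\{0\}$.*

*Proof.* (i) By Theorem 3.1 and Lemma 3.1, it suffices to verify (3.6) almost surely for each $d$ and $q$. For $2^i\le n<2^{i+2}$ and large $i$, the variables $\nu_n=\xi_n/\rho_n$ have mean $1$ and are at most $2^{o(i)}$.

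Let $I$ be a $q$-piece of $B_i$, and put $\ell=\lfloor2^{i/2}\rfloor$. Choose $t_1,\dots,t_d$ independently and uniformly in $\{1,\dots,\ell\}$. For $m\in I$, put
$$\Pi_m=\prod_{k:\,\varepsilon_k=1}\nu_{m+t_k},\qquad\bar\nu_m=\operatorname{Av}_{1\le t\le\ell}\nu_{m+t}.$$
Independence of the pairs $(t_k,\varepsilon_k)$ gives
$$\mathbb E_{t,\varepsilon}\Bigl[\frac{\Pi_m}d\sum_k\varepsilon_kg(m+t_k)\Bigr]=\frac12\Bigl(\frac{1+\bar\nu_m}2\Bigr)^{d-1}\operatorname{Av}_{1\le t\le\ell}(\nu_{m+t}-1)g(m+t).$$
By Hoeffding's inequality and the Borel–Cantelli lemma, $\max_{m\in B_i}|\bar\nu_m-1|\to0$ almost surely.

Average the identity over $m\in I$. The right side becomes $\frac12\operatorname{Av}_I(\nu-1)g+o(1)$, uniformly in $g$. The left side has modulus at most
$$R_d^0(g)+\Theta_I,\qquad\text{where }\Theta_I=\mathbb E_{t,\varepsilon}\bigl|\operatorname{Av}_{m\in I}\Pi_m-1\bigr|.$$

The quantity $\Theta_I$ does not involve $g$. The $t_k$ are distinct except with probability at most $d^2/\ell$. When they are distinct, $\Pi_m$ has mean $1$ with respect to $\xi$, and it is independent of $\Pi_{m'}$ for all but $d^2$ values of $m'$. Since $\Pi_m\le2^{o(i)}$, a variance estimate gives $\mathbb E_\xi\Theta_I\le2^{-i/2+o(i)}$. This is summable over all $q$-pieces. So $\Theta_I\to0$ almost surely, and (3.6) holds with $M_0=2$.

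(ii) There is $\gamma>0$ such that $\rho_{2^i}\le2^{-\gamma i}$ for infinitely many $i$. We consider only these $i$. Put $\lambda_i=2^i\rho_{2^i}\to\infty$ and $A_i=\{n\in B_i:\xi_n=1\}$. Let $A_i'$ consist of the points of $A_i$ at distance greater than $i$ from its other points. Fix an integer $s>2/\gamma$. With probability tending to one:

1. $|A_i|\le2\lambda_i$ and $|A_i'|\ge\lambda_i/4$;
2. any $s$ distinct integers lie together in fewer than $s^3$ translates of $A_i$.

The first statement follows from Chebyshev's and Markov's inequalities, since $\lambda_i/2\le\mathbb E|A_i|\le\lambda_i$ and $\mathbb E|A_i\setminus A_i'|=o(\lambda_i)$.

If the second fails, then $X+Y\subset A_i$ with $|X|=s$, $\min X=0$ and $|Y|=s^3$. A greedy choice gives $Y_0\subset Y$ with $|Y_0|=s$ and $|X+Y_0|=s^2$. There are at most $2^{2si}$ possible pairs $(X,Y_0)$. So the probability of failure is at most $2^{2si-\gamma s^2i}\to0$.

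Almost surely, both statements hold for infinitely many $i$. On $A_i$ we have $1/(2\lambda_i)\le\alpha_n\le1/\lambda_i$. Hence, for large such $i$, $B_i$ splits into at most three windows. For $g_i=1_{A_i'}$, one of these windows satisfies
$$\langle\Delta_{I_i},g_i\rangle=\alpha(I_i\cap A_i')\ge1/24.$$

It remains to bound $R_d(g_i)$. Fix a tree. To describe the sequence $(g_i(t_k+m))_k$, record the first indices, at most $s$ of them, at which a new integer $t_k$ receives the value $1$. If there are $s$ such indices, also record the position of $m$ among the fewer than $s^3$ translations compatible with them. Given this record, the $k$th value is determined by $t_1,\dots,t_k$.

Thus at most $(d+1)^ss^3$ predictable $\{0,1\}$-valued sequences cover all the translates. Azuma's inequality gives $R_d(g_i)=O(\sqrt{s\log(d+1)/d})$, uniformly in $i$. Since $\beta(I_i)=O(1)$, Proposition 3.2 completes the proof. ∎

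The obstruction in Theorem 3.2(ii) does not come from the size of the gaps alone.

**Theorem 3.3.** *For every $\gamma\in(0,1)$ there is a sequence $\{\alpha_n\}$ satisfying (C1) with the following properties.*

(i) *If $m<n$ and $\alpha_m\alpha_n>0$, then $n-m\ge n^\gamma$.*

(ii) *For every $N$, every $\beta_n=O(1/n)$, every admissible system and every $x_0\in C$, (IS) converges strongly to $Q(f)$.*

*Proof.* Fix an integer $M>13/(1-\gamma)$. We first fix $d$ and define $\nu$ on $B_i$ for large $i$.

**Step 1.** *Construction.* Put $w=2^d$ and $r=(Mw)^2$, and identify $\mathbb Z^r$ with the integer matrices of order $Mw$. By the prime number theorem there are odd primes $p,P$ such that, with $H=ip$,
$$H^r\le P=(1+o(1))H^r,\qquad2^{i(1-2/M)}\le P\le2^{i(1-1/M)}.$$
Let $A$ consist of the matrices in $\{0,\dots,H-1\}^r$ that have rank $2w$ modulo $p$. Factoring such matrices through $\mathbb F_p^{2w}$ gives $|A|\le i^rp^{4r/M}\le P^{5/M}$ for large $i$.

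The map $\pi(x)=\sum_lx_lH^{l-1}$ is injective modulo $P$ on $\{0,\dots,H-1\}^r$. Since $|A|^2P^{1-11/M}<P-1$, there is $\lambda\not\equiv0\pmod P$ such that the residues $\lambda\pi(A)$ have mutual cyclic distances greater than $P^{1-11/M}$. For $n\in B_i$, put $\nu_n=P/|A|$ if $n\in\lambda\pi(A)\pmod P$, and $\nu_n=0$ otherwise.

**Step 2.** *Transfer to matrices.* Let $I\subset B_i$ be an interval with $|I|\ge2^i/d$, and let $|g|\le1$. All errors below are uniform in $I$ and $g$.

Let $a$ be the first multiple of $P$ in $I$, and put $K=\lfloor|I|/P\rfloor$. Since $r>M$, we have $rH=o(K)$. Let $\Lambda:\mathbb Z^r\to\mathbb Z$ be the homomorphism congruent to $\lambda\pi$ modulo $P$ whose coefficients lie in $[0,P)$. Define
$$G(x)=\operatorname{Av}_{0\le j<K}\ \operatorname{Av}_{v\in\{0,\dots,i-1\}^r}\ g\bigl(a+jP+\Lambda(x+pv)\bigr).$$
For $x\in\{0,\dots,2p-1\}^r$, reducing $x$ modulo $p$ changes $G(x)$ by $O(r/i)$. Reducing $\Lambda(x+pv)$ modulo $P$ changes it by $O(rH/K)$.

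Let $\mu_j$ be the mean of $G$ over the matrices in $\{0,\dots,p-1\}^r$ of rank $jw$ modulo $p$. A proportion $1-o(1)$ of all matrices is invertible modulo $p$, and $H^r/P\to1$. Therefore
$$\mu_2=\operatorname{Av}_I\nu g+o(1),\qquad\mu_M=\operatorname{Av}_Ig+o(1).\tag{3.7}$$

**Step 3.** *Comparison of consecutive ranks.* We work on $(\mathbb F_p^2)^{\otimes d}$. Let $S_k$ act as $\operatorname{diag}(1,-1)$ on the $k$th factor. Let $W_\varepsilon$ exchange the two basis vectors in each factor $k$ with $\varepsilon_k=-1$. The commutator $S_kW_\varepsilon-W_\varepsilon S_k$ is zero if $\varepsilon_k=1$, and is invertible if $\varepsilon_k=-1$.

As in Strassen's commutator argument [15], a Schur complement shows that
$$\begin{pmatrix}\mathrm{Id}&0&W_\varepsilon\\0&\mathrm{Id}&S_k\\S_k&-W_\varepsilon&0\end{pmatrix}$$
has rank $2w$ in the first case and $3w$ in the second. For $2\le j<M$, pad it with an identity block of order $(j-2)w$ and with zeros. The result has the form $X_k+Y_\varepsilon$. Its rank is $jw$ if $\varepsilon_k=1$, and $(j+1)w$ otherwise.

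Let $U,V$ be independent uniform invertible matrices over $\mathbb F_p$. Let $\tilde X_k$ and $\tilde Y_\varepsilon$ represent $UX_kV$ and $UY_\varepsilon V$ in $\{0,\dots,p-1\}^r$. For fixed $k$ and $\varepsilon$, their sum is, modulo $p$, uniform among the matrices of its rank. Hence
$$\mathbb E_{U,V,\varepsilon}\,\frac1d\sum_k\varepsilon_kG(\tilde X_k+\tilde Y_\varepsilon)=\frac{\mu_j-\mu_{j+1}}2+o(1).$$
For fixed $U,V$, the expression inside the expectation is an average of sums $d^{-1}\sum_k\varepsilon_kg(\Lambda\tilde X_k+m)$. The integers $\Lambda\tilde X_k$ do not depend on the signs. Thus $|\mu_j-\mu_{j+1}|\le2R_d^0(g)+o(1)$. With (3.7), this gives
$$\bigl|\operatorname{Av}_I(\nu-1)g\bigr|\le2MR_d^0(g)+o(1).\tag{3.8}$$

**Step 4.** *Conclusion.* Let $d=d(i)\to\infty$ so slowly that the construction is valid and the errors in (3.8) still tend to zero. By (2.1), we obtain (3.6) with $M_0=2M$.

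Set $\nu_n=0$ on the first $P$ integers of each $B_i$, and for all small $n$. This changes the averages in (3.6) by $o(1)$. Then $\alpha_n=\nu_n/n\le2^{-i/M}$ on $B_i$. The gap preceding a point $n\in B_i$ of the support is at least $P^{1-11/M}\ge2^{i(1-13/M)}$, which exceeds $n^\gamma$ for large $i$. This proves (i). Lemma 3.1 and Theorem 3.1 give (C1) and (ii). ∎

**Remark 3.1.** (1) Conditions (C1) and (C3) imply $\|\Delta_I\|_1\to0$. This is the special case of $(\mathrm T^0)$ in which no tree is needed. In that case Step 3 of the proof of Theorem 3.1 needs no bound on $\beta(I)$. Hence [5, Corollary 3.1] follows without equality of the cyclic products and without a variation condition on $\{\beta_n\}$.

(2) For unitary operators, weighted mean convergence is decided by exponential sums, through the spectral theorem. These sums do not detect the failure in Theorem 3.2(ii). For $\rho_n=n^{-\gamma}$ with $0<\gamma<1$, Bernstein's inequality and a union bound over a net show that, almost surely, $\sum_{k\in I}(\alpha_k-1/k)\zeta^k\to0$ uniformly over intervals $I\subset B_i$ and $|\zeta|=1$.

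(3) By the recent preprint [9], every reflexive space has the fixed point property. The systems in Theorem 3.2(ii) then satisfy all the hypotheses on the space and the mappings in [5, Theorem 3.1]. None of our proofs uses [9].

(4) The equivalence in Theorem 3.1 ranges over spaces that need not be reflexive. We do not claim that (T) is necessary when only reflexive spaces are tested. When $Q(f)$ is a boundary point of $C$, we have proved that $(\mathrm T^0)$ suffices, and we leave open whether (T) does.
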